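\documentclass{scrartcl}
\usepackage{amssymb,amsthm,amsmath,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\TT}{{\mathbb T}}
\newcommand{\ga}{\gamma}
\newcommand{\ep}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{The entropic optimal transport ODE for general marginals and linear constraints: well-posedness and a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hiew, Nenna and Pass showed that, for finitely supported marginals, the dual solutions of entropic optimal transport with extra linear constraints are characterized by an ordinary differential equation (ODE) in the regularization parameter. We prove this characterization for arbitrary marginals and possibly infinitely many constraints, provided the dual solutions have an exponential moment. The potentials may be unbounded, and no invertibility of the Hessian is assumed. The exponent is sharp: for each $\alpha<1$ there is a problem whose dual solutions $\ph$ have $\exp(|\ph|^\alpha)$ integrable, but violate the ODE at every value of the parameter. For the classical two marginal problem no such condition is needed, and the ODE is well posed for every non-negative integrable cost. We also derive the condition from assumptions on the data, for multi-marginal problems with unbounded potentials and for multi-period martingale problems.
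\end{abstract}

\section{Introduction}

Given probability measures $\mu^1,\dots,\mu^n$ on spaces $X^1,\dots,X^n$, a cost $c$ on $X=X^1\times\dots\times X^n$ and a vector space $Q$ of functions on $X$, entropic optimal transport with extra linear constraints asks for the minimum of
\begin{equation}\label{primal}
J_\ep(\ga)=\ep\int_X c\,d\ga+H(\ga|\bmu),\qquad \bmu=\mu^1\otimes\dots\otimes\mu^n,
\end{equation}
over the set $\Pi^Q$ of couplings $\ga$ of the $\mu^i$ such that $\int q\,d\ga=0$ for all $q\in Q$. Here $H$ is the relative entropy and $\ep\ge0$ is the inverse of the usual regularization parameter. Taking $Q=\{0\}$ gives two marginal and multi-marginal transport, while martingale transport between continuous marginals requires an infinite dimensional $Q$.

When $X$ is finite, Hiew, Nenna and Pass \cite[Theorem 3.2]{HNP} proved that the curve of dual solutions is the unique solution of a Cauchy problem in $\ep$, and they deferred general marginals to later work. Related equations appear for linear programs \cite{CSM,MCM}, for pairwise multi-marginal costs \cite{NP} and for semi-discrete problems \cite{Del,NOP,CNOP}. In these results the unknown is finite dimensional. For general marginals, bounded costs and $Q=\{0\}$, one can use the implicit function theorem in spaces of bounded functions. This goes back to Carlier and Laborde \cite{CL}; for two marginals it yields analyticity of the optimal cost \cite{CPT} and a formula for the derivative of the potentials \cite[proof of Proposition 8.3]{DLP}. All these arguments invert the Hessian of the dual functional. For two marginals and a merely integrable cost, the best regularity in $\ep$ of the potentials that we know of is the continuity in $L^1$ proved by Brannan and Gerolin \cite[Corollary 2.14]{BG}.

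In this paper we establish the ODE without inverting the Hessian. Our main result, Theorem \ref{main}, allows any number of arbitrary marginals, unbounded costs and infinitely many constraints. Like the theorem of \cite{HNP}, it starts from solutions of the dual problem. It asks that they have an exponential moment, which is automatic when $X$ is finite. Theorem \ref{sharp} shows that this cannot be relaxed to a moment of $\exp(|\ph|^\alpha)$ for any $\alpha<1$. In particular, the theorem of \cite{HNP} becomes false if one simply deletes the assumption that the marginals are discrete.

A second contribution is well-posedness under assumptions on the data alone. For two marginals and $Q=\{0\}$, Theorem \ref{two} needs only $0\le c\in L^1(\bmu)$; this covers the quadratic cost for all marginals with finite second moments. Theorem \ref{data} treats multi-marginal problems in which the one variable averages of the cost have an exponential moment, such as barycenter costs with sub-Gaussian marginals. It also treats multi-period martingale and conditional moment constraints under a Slater condition, for which the trajectory is analytic when the cost is bounded. Dual attainment for one period problems of this kind has been studied in \cite{CCRW,CMS,KRW}; to our knowledge the ODE has not been obtained for them beyond the discrete case.

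The rest of the paper is arranged in the following way. Section 2 sets up the primal and dual problems. Section 3 formulates the ODE and proves the main theorem, and Section 4 deduces a formula for the second derivative of the optimal cost. Section 5 contains the applications and the counterexamples. Some estimates are postponed to the appendices.

\section{Optimal transport with extra linear constraints}

\subsection{The basic problem}

Let the $X^i$ be Polish spaces, the $\mu^i$ Borel probability measures, and $c:X\to[0,\infty)$ a Borel function. Each $q\in Q$ is assumed to be Borel and to satisfy $|q(x)|\le\sum_i a^i(x^i)$, for some functions $a^i\geq0$ with $\int e^{\lambda a^i}d\mu^i<\infty$ for some $\lambda>0$. Any space of bounded Borel functions is therefore allowed. The additional parameter $\eta$ of \cite{HNP} is recovered by replacing $c$ with $c/\eta$. A cost bounded below by a sum of integrable functions of one variable can be made non-negative without changing the minimizers.

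We use a theorem of Csisz\'ar \cite[Theorems 2.1 and 2.2]{Cs}. If a convex set of probability measures is closed in total variation and contains a measure of finite entropy relative to a probability measure $R$, then $H(\cdot|R)$ has a unique minimizer $\ga_*$ on it, and $H(\ga|R)\ge H(\ga_*|R)+H(\ga|\ga_*)$ for every $\ga$ in the set. The set $\Pi^Q$ is convex and closed, since each $q$ is uniformly integrable over all couplings. We assume throughout that
\begin{equation}\label{standing}
\Pi^Q\text{ contains a measure with }H(\ga|\bmu)<\infty,\quad\text{and}\quad \int c\,d\ga_0<\infty,
\end{equation}
where $\ga_0$ minimizes $H(\cdot|\bmu)$ on $\Pi^Q$. For $Q=\{0\}$ this says that $c\in L^1(\bmu)$.

Taking $R$ proportional to $e^{-\ep c}\bmu$, we see that \eqref{primal} has a unique minimizer $\ga_\ep=\rho_\ep\bmu$, and that
\begin{equation}\label{pyth}
J_\ep(\ga)\ge J_\ep(\ga_\ep)+H(\ga|\ga_\ep)\qquad\text{for all }\ga\in\Pi^Q.
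\end{equation}
Put $m(\ep)=\int c\,d\ga_\ep<\infty$. Adding two instances of \eqref{pyth} gives
\begin{equation}\label{jeff}
H(\ga_s|\ga_\ep)+H(\ga_\ep|\ga_s)\le(s-\ep)\bigl(m(\ep)-m(s)\bigr).
\end{equation}
So $m$ is non-increasing and the $\ga_\ep$ are mutually equivalent. The constraints may force them to vanish on part of $X$. From now on, functions are defined $\bmu$-almost everywhere on $X_*=\{\rho_0>0\}$, and integrals are taken over $X_*$. We set
\[
\ph_\ep=\log\rho_\ep+\ep c .
\]

\subsection{The dual problem}

Let $L$ be the space of functions $\sum_i\psi^i(x^i)+q(x)$ with $\psi^i$ bounded and $q\in Q$. For a finite measure $\ga\ll\ga_0$, let $L_\ga$ be the closure of $L\cap L^2(\ga)$ in $L^2(\ga)$, and let $P_\ga$ be the orthogonal projection onto $L_\ga$. Put
\[
\cF=\{\ga\in\Pi^Q:\ga\ll\ga_0\},\qquad V=\{\ph:\ \ph\in L_\ga\text{ for every }\ga\in\cF\}.
\]
The space $V$ contains every $\sum_i\psi^i+q$ with $\psi^i\in L^2(\mu^i)$, and it equals $L$ when $X$ is finite. For $\ph\in V$, the number $b(\ph)=\int\ph\,d\ga$ does not depend on $\ga\in\cF$: to compare $\ga$ and $\ga'$, approximate $\ph$ in $L^2((\ga+\ga')/2)$ by elements of $L$. Writing $\ga(\ph,\ep)=e^{\ph-\ep c}\bmu|_{X_*}$, the dual problem is
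\begin{equation}\label{dual}
\min_{\ph\in V}\Phi(\ph,\ep),\qquad \Phi(\ph,\ep)=-b(\ph)+\int e^{\ph-\ep c}\,d\bmu .
\end{equation}

\begin{lemma}\label{duality}
For $\ph\in V$ the following are equivalent: (i) $\ph$ solves \eqref{dual}; (ii) $\ga(\ph,\ep)\in\Pi^Q$; (iii) $\ph=\ph_\ep$.
\end{lemma}

\begin{proof}
Write $\ga=\ga(\ph,\ep)$. Assume (i). Then $\ga$ is finite, and varying $\ph$ by bounded functions $\psi^i$ shows that it has marginals $\mu^i$. Hence each $q\in Q$ has an exponential moment under $\ga$, and varying $\ph$ by $q$ gives (ii).

Assume (ii). Then $\ga\in\cF$, so $J_\ep(\ga)=b(\ph)$, whereas $J_\ep(\ga_\ep)=b(\ph)+H(\ga_\ep|\ga)$. Thus $\ga=\ga_\ep$, which is (iii).

Assume (iii). For $\ph'\in V$ we have $\int e^{\ph'-\ph}d\ga_\ep\ge1+b(\ph'-\ph)$, which gives (i).
\end{proof}

Exponential moments will be measured by
\[
\|f\|_{\exp,\ga}=\inf\Bigl\{\lambda>0:\int e^{|f|/\lambda}d\ga\le2\Bigr\},\qquad
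\|f\|_{\exp}=\sup_{\ga\in\cF}\|f\|_{\exp,\ga}.
\]
These satisfy the triangle inequality. In particular $\|\sum_i\psi^i+q\|_{\exp}$ is finite as soon as each $\psi^i$ has some exponential moment under $\mu^i$. For any probability measure $\ga=\rho\bmu$ we have
\begin{equation}\label{logminus}
\|(\log\rho)_-\|_{\exp,\ga}\le1,
\end{equation}
because $\int\max(\rho,1)\,d\bmu\le2$. Since $0\le\ep c\le|\ph_\ep|+(\log\rho_\ep)_-$, it follows that
\begin{equation}\label{cbound}
\|c\|_{\exp,\ga_\ep}\le\frac{1+\|\ph_\ep\|_{\exp}}{\ep}\qquad(\ep>0).
\end{equation}

\section{ODE for entropic optimal transport}

\subsection{Formulation of the ODE}

In \cite{HNP} the potential is written as $\ph=Av$, where the columns of the matrix $A$ form a basis of $L$. The equation there is $\dot v=(A^TDA)^{-1}A^TDc$, where $D$ is the diagonal matrix of the weights of $\ga(\ph,\ep)$. Since $A(A^TDA)^{-1}A^TD=P_{\ga(\ph,\ep)}$, their Cauchy problem is
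\begin{equation}\label{ode}
\begin{cases}
\dfrac{d\ph}{d\ep}(\ep)=P_{\ga(\ph(\ep),\ep)}\,c,\\[2mm]
\ph(0)=\ph_0 .
\end{cases}
\end{equation}
This form makes sense for general marginals. When $Q=\{0\}$ the initial value is $\ph_0=0$.

We call a curve $\ph$ with $\ph(0)=\ph_0$ a \emph{solution} of \eqref{ode} on $[0,T]$ if $u(\ep)=e^{(\ph(\ep)-\ep c)/2}$ is an absolutely continuous curve in $L^2(\bmu)$ and if, for almost every $\ep$, the right hand side is defined and the equation holds. The derivative of $\ph$ is the limit in measure of its difference quotients. It exists wherever $u$ is differentiable, hence for almost every $\ep$, and
\begin{equation}\label{chain}
\dot\ph=c+2\dot u/u .
\end{equation}
Remark \ref{rough} shows that one cannot expect much more regularity.

We will use the following fact several times. If $u$ is absolutely continuous in $L^2(\bmu)$ and $g$ is a function such that $gu(\ep)$ is bounded in $L^2(\bmu)$, then $\int gu^2d\bmu$ is absolutely continuous, and
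\begin{equation}\label{product}
\frac d{d\ep}\int gu^2\,d\bmu=2\int gu\dot u\,d\bmu
\end{equation}
wherever $u$ is differentiable. To see this, factor $u(s)^2-u(\ep)^2$ and note that $gu(s)\to gu(\ep)$ weakly in $L^2(\bmu)$ as $s\to\ep$.

\begin{lemma}\label{sobolev}
The curve $u_\ep=\sqrt{\rho_\ep}$ is absolutely continuous in $L^2(\bmu)$, and
\[
4\int_0^\infty\|\dot u_\ep\|_{L^2(\bmu)}^2\,d\ep\le m(0).
\]
At each point of differentiability, $\xi_\ep=\dot\ph_\ep-c$ belongs to $L^2(\ga_\ep)$ and is orthogonal to $L$.
\end{lemma}

\begin{proof}
From \eqref{jeff} and the inequality $(y-z)(\log y-\log z)\ge4(\sqrt y-\sqrt z)^2$ we get
\begin{equation}\label{hell}
4\|u_s-u_\ep\|_{L^2(\bmu)}^2\le|s-\ep|\,|m(s)-m(\ep)| .
\end{equation}
By the Cauchy--Schwarz inequality, the norms of the increments of $u$ over disjoint intervals of total length $\delta$ sum to at most $\frac12\sqrt{\delta m(0)}$. So $u$ is absolutely continuous. As it takes values in a Hilbert space, it is differentiable almost everywhere and is the integral of its derivative. By \eqref{hell}, $4\|\dot u\|^2\le-m'$ almost everywhere. The last claim follows from \eqref{chain} and \eqref{product}, since $\int g\,d\ga_\ep$ is constant for $g\in L$.
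\end{proof}

\subsection{Well-posedness of the ODE}

In view of Lemma \ref{sobolev}, the ODE amounts to the statement $\dot\ph_\ep\in L_{\ga_\ep}$. When the dual problem is solvable, the difference quotients of $\ph_\ep$ lie in this space. However, we only know that they converge in measure, and $L_{\ga_\ep}$ need not be closed under that convergence. We deal with this by averaging over all step sizes $h$. The use of the maximal function below follows an idea of Nguyen \cite{Ng}, and the conclusion comes from the divergence of $\int_0 dh/(h\log(1/h))$, as in Osgood's uniqueness criterion.

\begin{theorem}\label{main}
Let $T>0$. Suppose that \eqref{dual} has a solution $\ph(\ep)$ for each $\ep\in[0,T]$, and that $\|\ph(\ep)\|_{\exp}<\infty$ for almost every $\ep$. Then $\ep\mapsto\ph(\ep)$ is the unique solution of \eqref{ode} on $[0,T]$ with values in $V$.
\end{theorem}

\begin{proof}
By Lemma \ref{duality}, $\ph(\ep)=\ph_\ep$.

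\emph{Step 1: choice of $\ep$.} The curve $s\mapsto\ph_s$ is continuous in measure. By Fatou's lemma, the sets $E_N=\{s\in[0,T]:\|\ph_s\|_{\exp}\le N\}$, $N\in\mathbb N$, are closed. They cover almost all of $[0,T]$. Take a jointly measurable version of $\dot u$ and put
\[
M_\ep(x)=\sup_{h>0}\frac1h\int_\ep^{\ep+h}|\dot u_s(x)|\,ds .
\]
The Hardy--Littlewood maximal inequality in the variable $\ep$, together with Lemma \ref{sobolev}, gives $\iint M_\ep^2\,d\ep\,d\bmu<\infty$. Hence almost every $\ep\in(0,T)$ has the following three properties: $u$ is differentiable at $\ep$; $M_\ep\in L^2(\bmu)$; and $\ep$ is a density point of some $E_N$.

Fix such an $\ep$ and $N$, and let $E=\{h\in(0,\frac12):\ep+h\in E_N\}$. For large $j$, the set $E$ fills at least half of $[2^{-j-1},2^{-j}]$. Therefore
\begin{equation}\label{osgood}
\int_{E\cap(0,\delta)}\frac{dh}{h\log(1/h)}=\infty\qquad\text{for every }\delta>0 .
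\end{equation}

\emph{Step 2: two bounds on the increments.} Let
\[
Y_h=\log\frac{\rho_{\ep+h}}{\rho_\ep}=\ph_{\ep+h}-\ph_\ep-hc,\qquad G=\frac{M_\ep}{u_\ep}\in L^2(\ga_\ep).
\]
Then $Y_h/h\to\xi_\ep$ in measure. We have $|u_{\ep+h}/u_\ep-1|\le hG$, and $|\log y|\le2|y-1|$ for $y\ge\frac12$. Thus
\begin{equation}\label{good}
|Y_h|\le4hG\qquad\text{on }\{2hG\le1\}.
\end{equation}
By \eqref{cbound}, the number $\Lambda=2N+\|c\|_{\exp,\ga_\ep}$ is finite; in particular $c\in L^2(\ga_\ep)$. For $h\in E$ we have $\int e^{|Y_h|/\Lambda}d\ga_\ep\le2$. Where $|Y_h|>6\Lambda\log(1/h)$, we have $Y_h^2\le8\Lambda^2e^{|Y_h|/(2\Lambda)}\le 8\Lambda^2h^3e^{|Y_h|/\Lambda}$. Hence
\begin{equation}\label{tail}
\int_{\{|Y_h|>6\Lambda\log(1/h)\}}Y_h^2\,d\ga_\ep\le16\Lambda^2h^3\qquad(h\in E).
\end{equation}

\emph{Step 3: the equation.} Let $\zeta\in L^2(\ga_\ep)$ be orthogonal to $L$. Since $\ph_{\ep+h}-\ph_\ep\in V\subset L_{\ga_\ep}$,
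\[
\int\zeta\,\frac{Y_h}h\,d\ga_\ep=-\int\zeta c\,d\ga_\ep .
\]
We split the left hand side into three parts and let $h\to0$ in $E$. The integral over $\{2hG\le1\}$ tends to $\int\zeta\xi_\ep\,d\ga_\ep$, by \eqref{good} and dominated convergence. The integral over $\{2hG>1,\ |Y_h|>6\Lambda\log(1/h)\}$ tends to $0$, by \eqref{tail} and the Cauchy--Schwarz inequality. So the integral $I(h)$ over the remaining set converges to
\[
\ell=-\int\zeta(c+\xi_\ep)\,d\ga_\ep .
\]
On the other hand,
\[
|I(h)|\le\frac{6\Lambda\log(1/h)}h\,g(h),\qquad\text{where } g(h)=\int_{\{2hG>1\}}|\zeta|\,d\ga_\ep,
\]
and Tonelli's theorem gives
\[
\int_0^\infty\frac{g(h)}{h^2}\,dh=2\int|\zeta|G\,d\ga_\ep<\infty .
\]
If $\ell\ne0$, then $g(h)/h^2\ge|\ell|/(12\Lambda h\log(1/h))$ for all small $h\in E$, which contradicts \eqref{osgood}. So $\ell=0$ for every such $\zeta$, which means that $\dot\ph_\ep=c+\xi_\ep\in L_{\ga_\ep}$. By Lemma \ref{sobolev}, $c-\dot\ph_\ep$ is orthogonal to $L_{\ga_\ep}$. Thus $\dot\ph_\ep=P_{\ga_\ep}c$.

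\emph{Step 4: uniqueness.} Let $\tilde\ph$ be any solution with values in $V$, and let $\tilde\ga_\ep=\ga(\tilde\ph(\ep),\ep)$. For bounded $g\in L$, \eqref{chain} and \eqref{product} give
\[
\frac d{d\ep}\int g\,d\tilde\ga_\ep=\int g\,(P_{\tilde\ga_\ep}c-c)\,d\tilde\ga_\ep=0
\]
almost everywhere. So every $\tilde\ga_\ep$ has the same marginals as $\tilde\ga_0=\ga_0$. Consequently $\int q^2d\tilde\ga_\ep$ is bounded for each $q\in Q$, and the same computation applies to $g=q$. Hence $\tilde\ga_\ep\in\Pi^Q$, and $\tilde\ph(\ep)=\ph_\ep$ by Lemma \ref{duality}.
\end{proof}

\section{Derivatives of the optimal cost}

Let $C(\ep)=J_\ep(\ga_\ep)$. The ODE identifies its second derivative as a least squares error.

\begin{proposition}\label{second}
In the setting of Theorem \ref{main}, assume that $\sup_{\ep\le T}\|\ph_\ep\|_{\exp}<\infty$. Then $C'=m$ is locally Lipschitz on $(0,T)$, and for almost every $\ep\in(0,T)$,
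\[
C''(\ep)=-\inf_{g\in L}\int(c-g)^2\,d\ga_\ep .
\]
\end{proposition}

\begin{proof}
By \eqref{cbound}, $cu_\ep$ is locally bounded in $L^2(\bmu)$. So, locally, $|m(s)-m(\ep)|$ is at most a constant times $\|u_s-u_\ep\|_{L^2(\bmu)}$, and \eqref{hell} shows that $m$ is locally Lipschitz. As $m(\ep)$ is a supergradient of the concave function $C$ at $\ep$, we get $C'=m$. By \eqref{product}, $m'(\ep)=\int c\,\xi_\ep\,d\ga_\ep$, and $\xi_\ep=P_{\ga_\ep}c-c$ by Theorem \ref{main}.
\end{proof}

\section{Examples}

\subsection{Two marginal optimal transport}

For two marginals and finitely many constraints we can remove the moment condition altogether. In this subsection $n=2$, the space $Q$ is finite dimensional and consists of bounded functions, and $X_*=X$ up to a null set. The last two conditions hold when $Q=\{0\}$.

Now $c$ and $\ph_\ep$ need not be square integrable, so we work in the space $\cS$ of all functions $f(x^1)-g(x^2)+q(x)$ with $f,g$ real valued and measurable and $q\in Q$. This space is closed under convergence in measure, a fact going back to \cite{RT}. Indeed, for $Q=\{0\}$, Fubini's theorem shows that $w\in\cS$ exactly when $w(x,y)+w(x',y')=w(x,y')+w(x',y)$ almost everywhere. The general case follows because, in a Hausdorff topological vector space, the sum of a closed subspace and a finite dimensional one is closed.

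The next lemma uses a truncation that is standard in transport duality; see \cite{ST}.

\begin{lemma}\label{trunc}
Let $w\in\cS$, and let $\sigma\in L^1(\bmu)$ satisfy $\int\sigma v\,d\bmu=0$ for all $v\in L$. If $(\sigma w)_-$ is integrable, then $\int\sigma w\,d\bmu=0$.
\end{lemma}

\begin{proof}
Write $w=f-g+q$, and let $f_N,g_N$ be the truncations of $f,g$ to $[-N,N]$. Then $f_N-g_N=\chi_N(f-g)$, where $0\le\chi_N\le1$ and $\chi_N\to1$ pointwise. Testing with $f_N-g_N+q$ gives
\[
\int\chi_N\sigma w\,d\bmu=-\int(1-\chi_N)\sigma q\,d\bmu\longrightarrow0 .
\]
By Fatou's lemma $\sigma w$ is integrable, and dominated convergence concludes the proof.
\end{proof}

For a finite measure $\ga=\rho\bmu$ with $\rho>0$, we extend the definition of $P_\ga c$ as follows: it is the $w\in\cS$, if there is one, such that $c-w\in L^2(\ga)$ and $c-w$ is orthogonal to $L$. By Lemma \ref{trunc} with $\sigma=(c-w)\rho$, the function $c-w$ is then orthogonal to all of $\cS\cap L^2(\ga)$. So $w$ is the unique minimizer of $\int(c-w)^2d\ga$ over $\cS$. When $c\in L^2(\ga)$ this agrees with the earlier definition, since $L_\ga\subset\cS$.

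\begin{theorem}\label{two}
Under the assumptions of this subsection, for every $T>0$ the curve $\ep\mapsto\ph_\ep$ is the unique solution of \eqref{ode} on $[0,T]$ with values in $\cS$. In particular this holds for $Q=\{0\}$, arbitrary marginals and every $0\le c\in L^1(\mu^1\otimes\mu^2)$.
\end{theorem}

\begin{proof}
We first check that $\ph_\ep\in\cS$, following \cite{Cs}. If $\zeta$ is bounded and orthogonal to $L$ in $L^2(\ga_\ep)$, then $(1+t\zeta)\ga_\ep\in\Pi^Q$ for small $|t|$. Differentiating $J_\ep$ at $t=0$ gives $\int\zeta\ph_\ep\,d\ga_\ep=0$. By the Hahn--Banach theorem, $\ph_\ep$ lies in the closure of $L$ in $L^1(\ga_\ep)$, and hence in $\cS$.

Since $\cS$ is closed in measure, $\dot\ph_\ep\in\cS$ wherever $u$ is differentiable. Lemma \ref{sobolev} then says precisely that $\dot\ph_\ep=P_{\ga_\ep}c$.

Let $\tilde\ph$ be another solution, and let $\tilde\rho_\ep=e^{\tilde\ph(\ep)-\ep c}$. Step 4 of the proof of Theorem \ref{main} shows that $\tilde\rho_\ep\bmu\in\Pi^Q$. Apply Lemma \ref{trunc} to $\sigma=\tilde\rho_\ep-\rho_\ep$ and $w=\log\tilde\rho_\ep-\log\rho_\ep\in\cS$. As $\sigma w\ge0$, we get $\sigma w=0$, so $\tilde\rho_\ep=\rho_\ep$.
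\end{proof}

\subsection{Multi-marginal and multi-period martingale optimal transport}\label{secdata}

Write $x^{<k}=(x^1,\dots,x^{k-1})$ and $x^{\le k}=(x^1,\dots,x^k)$. For $f\geq0$, let $\bar f_i(x^i)$ be the integral of $f$ against $\bigotimes_{j\ne i}\mu^j$. Fix bounded Borel maps $\Delta_k(x^{\le k})\in\R^{d_k}$ for $2\le k\le n$, and $\mathbf q(x)\in\R^r$; any of these dimensions may be zero. Let
\begin{equation}\label{Qform}
Q=\Bigl\{\sum_{k=2}^n h_k(x^{<k})\cdot\Delta_k(x^{\le k})+p\cdot\mathbf q(x):\ h_k\text{ bounded and Borel},\ p\in\R^r\Bigr\}.
\end{equation}
The constraints are thus $\E_\ga[\Delta_k|x^{<k}]=0$ and $\E_\ga[\mathbf q]=0$. We assume that, for some $K\ge1$,
\begin{equation}\label{slater}
\int\Delta_k\Delta_k^T\,d\mu^k(x^k)\ge K^{-1}I\ \text{ for all }k\text{ and }x^{<k},\qquad
\exists\,\bar\ga=\bar\rho\bmu\in\Pi^Q\text{ with }K^{-1}\le\bar\rho\le K .
\end{equation}
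The second condition is of Slater type, as used for one period martingales in \cite{CCRW}. By \eqref{pyth} it implies $X_*=X$ up to a null set.

Multi-period martingale transport on bounded subsets of $\R^d$ corresponds to $\Delta_k=x^k-x^{k-1}$. The first condition in \eqref{slater} then holds unless some $\mu^k$ with $k\ge2$ is carried by a hyperplane. If $\mu^k$ is uniform on $[-a_k,a_k]$ with $a_k>2a_{k-1}$, the second holds with $\bar\rho=\prod_{k\ge2}(1+2x^{k-1}\operatorname{sgn}(x^k)/a_k)$. This covers the continuous versions of both martingale experiments in \cite{HNP}.

\begin{theorem}\label{data}
Assume \eqref{Qform}, \eqref{slater} and one of the following:
\begin{enumerate}[(a)]
\item $c$ is bounded;
\item $d_k=0$ for $k\ge3$, and $\int e^{\lambda\bar c_i}d\mu^i<\infty$ for some $\lambda>0$ and all $i$.
\end{enumerate}
Then \eqref{standing} and the hypotheses of Theorem \ref{main} and Proposition \ref{second} hold for every $T$. In case (a), moreover, $L$ is a closed subspace of $L^\infty(\bmu)$, the curve $\ep\mapsto\ph_\ep$ is real analytic in $L$ and satisfies \eqref{ode} at every $\ep$, and the right hand side of \eqref{ode} is an analytic $L$-valued map near the trajectory.
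\end{theorem}

Part (a) contains the theorem of \cite{HNP}: when $X$ is finite, take all $d_k=0$, and note that the dual minimizer presupposed there provides $\bar\ga$. For $Q=\{0\}$, condition \eqref{slater} holds with $\bar\ga=\bmu$. So (b) applies, for example, to $c=\sum_{i<j}|x^i-x^j|^2$ with any sub-Gaussian marginals on $\R^d$.

The proof uses two lemmas, established in Appendix \ref{appA}. Below, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ refer to $\bmu$, and constants may depend on the marginals and the constraints.

\begin{lemma}\label{linear}
Let $\ga\in\Pi^Q$ have a density bounded above and away from zero. Then $P_\ga$ is bounded on $L^\infty(\bmu)$ and maps it into $L$. Furthermore, each $\ph\in L$ can be written as
\begin{equation}\label{rep}
\ph=\sum_i\psi^i+\sum_kh_k\cdot\Delta_k+p\cdot\mathbf q,\qquad
\sum_i\|\psi^i\|_1+\sum_k\|h_k\|_1+|p|\le C\|\ph\|_1,
\end{equation}
with $\psi^i,h_k$ bounded and $C$ independent of $\ph$.
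\end{lemma}

\begin{lemma}\label{apriori}
Let $f\ge0$ be bounded, let $\ph\in L$, and suppose that $e^{\ph-f}\bmu\in\Pi^Q$. For each $R>0$ there is a constant $C_R$, independent of $f$ and $\ph$, such that:
\begin{enumerate}[(a)]
\item if $\|f\|_\infty\le R$, then $\|\ph\|_\infty\le C_R$;
\item if $d_k=0$ for $k\ge3$ and $\|\bar f_i\|_{\exp,\mu^i}\le R$ for all $i$, then $\|\ph\|_{\exp}\le C_R$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{data}]
(a) We use a continuity method in the spirit of \cite{CL}. By Lemma \ref{linear}, $L=L_{\bar\ga}\cap L^\infty$, so $L$ is closed in $L^\infty$. Let $\mathcal G$ be the set of $f\in L^\infty$ such that $e^{\ph-f}\bmu\in\Pi^Q$ for some $\ph\in L$. It contains $-\log\bar\rho$.

The set $\mathcal G$ is open. Indeed, suppose that $\rho^*=e^{\ph^*-f^*}$ with $\ph^*\in L$ and $\ga^*=\rho^*\bmu\in\Pi^Q$. Consider the analytic map
\[
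\Psi:L\times L^\infty\to L,\qquad\Psi(\ph,f)=P_{\ga^*}\bigl(e^{\ph-f}/\rho^*-1\bigr).
\]
It vanishes exactly when $e^{\ph-f}\bmu\in\Pi^Q$, and $D_\ph\Psi(\ph^*,f^*)$ is the identity of $L$. The implicit function theorem gives a zero $\ph$ depending analytically on $f$ near $f^*$.

The set $\mathcal G$ is closed. Let $f_j\in\mathcal G$ converge uniformly to $f$, with potentials $\ph^{(j)}$ and densities $\rho^{(j)}$. After adding a constant to the $f_j$, Lemma \ref{apriori}(a) shows that the $\ph^{(j)}$ are uniformly bounded. As $\rho^{(j)}-\rho^{(l)}$ annihilates $L$,
\[
\int(\rho^{(j)}-\rho^{(l)})(\log\rho^{(j)}-\log\rho^{(l)})\,d\bmu\le2\|f_j-f_l\|_\infty .
\]
So $\ph^{(j)}$ converges in $L^2(\bmu)$ to an element of $L_{\bar\ga}\cap L^\infty=L$, which is a potential for $f$.

Therefore $\mathcal G=L^\infty$. Taking $f=\ep c$ and using Lemma \ref{duality}, we see that $\ph_\ep$ lies in $L$, solves \eqref{dual} and is analytic in $\ep$. Near a point of the trajectory, the vector
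\[
w=(D_\ph\Psi(\ph,\ep c))^{-1}P_{\ga^*}\bigl(c\,e^{\ph-\ep c}/\rho^*\bigr)\in L
\]
is analytic in $(\ph,\ep)$. Its definition says that $w-c$ is orthogonal to $L$ in $L^2(\ga(\ph,\ep))$, so $w=P_{\ga(\ph,\ep)}c$. Differentiating $\Psi(\ph_\ep,\ep c)=0$ gives \eqref{ode}.

(b) By (a), $\rho_0$ is bounded, so \eqref{standing} holds. Fix $\ep\le T$. Let $\ga^N$, $\ph^N\in L$ and $C^N$ be the optimal plan, potential and value for the cost $\min(c,N)$. The values $C^N$ increase and are at most $C(\ep)$. By \eqref{pyth}, $H(\ga^{N'}|\ga^N)\le C^{N'}-C^N$ for $N'>N$. By Pinsker's inequality, $\ga^N$ converges in total variation, and by Fatou's lemma its limit $\ga$ satisfies $J_\ep(\ga)\le C(\ep)$. Hence $\ga=\ga_\ep$, and $\ph^N\to\ph_\ep$ in measure.

Lemma \ref{apriori}(b) bounds $\|\ph^N\|_{\exp}$ uniformly in $N$ and in $\ep\le T$. The same bound then holds for $\ph_\ep$, and by uniform integrability $\ph^N\to\ph_\ep$ in $L^2(\ga)$ for every $\ga\in\cF$. Thus $\ph_\ep\in V$, and it solves \eqref{dual} by Lemma \ref{duality}.
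\end{proof}

\subsection{Sharpness of the assumptions}

We use the following two marginal setting. Let $\TT=\R/2\pi\mathbb Z$ carry the uniform probability measure, and let $(w_k)$ be positive weights with sum $1$ on a countable set of \emph{levels}. A point of $X^1$ is a pair $(k,\vartheta)$, where the level $k$ has law $(w_k)$ and $\vartheta\in\TT$ is independent and uniform. Let $X^2=\TT$ and $\theta=x^2-\vartheta$. A non-negative function of $(k,\theta)$ which has mean $1$ in $\theta$ for every $k$ is then the density of a coupling.

\begin{theorem}\label{sharp}
For every $\alpha\in(0,1)$ there is a two marginal problem satisfying \eqref{standing}, with $Q$ a space of bounded functions and $X_*=X$, such that:
\begin{enumerate}[(i)]
\item $\ph_\ep$ solves \eqref{dual} for every $\ep\ge0$, and $\sup_{\ep\le T}\sup_{\ga\in\cF}\int\exp(|\ph_\ep|^\alpha)\,d\ga<\infty$ for every $T$;
\item $\ep\mapsto\ph_\ep(x)$ is smooth for almost every $x$, and $c\in L^2(\ga_\ep)$ for every $\ep$;
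\item $\dot\ph_\ep\ne P_{\ga_\ep}c$ for every $\ep\ge0$.
\end{enumerate}
\end{theorem}

On level $k$ the optimal density will be a bump with a very flat top, rotating at a speed proportional to $B^k$. The constraints tie together the Fourier modes of neighbouring levels that rotate at the same speed. The construction is modelled on the Takagi type expansion of a parabola into rescaled copies of one periodic function \cite{HY}. The profile of the bump comes from the next lemma, proved in Appendix \ref{appB}.

\begin{lemma}\label{poly}
For every integer $D\ge1$ there is an integer $B\ge2$ with the following property. If
\[
\sum_{j=0}^D\beta_jt^j=\prod_{l=1}^D(1-B^{-2l}t),\qquad f(\theta)=\sum_{j=0}^D\beta_j\bigl(1-\cos(B^j\theta)\bigr),
\]
then $f(\theta)/\theta^{2D+2}$ lies between two positive constants for $0<|\theta|\le\pi$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{sharp}]
Choose $D$ and a real number $p$ with $1+1/D<p<1/\alpha$, and take $B,\beta_j,f$ from Lemma \ref{poly}.

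\emph{Step 1: the bumps and their weights.} Let $\sigma_k$ be the probability density on $\TT$ proportional to $e^{-k^pf}$. It is even, and $s_{k,j}=\int\cos(B^j\theta)\sigma_k\to1$ as $k\to\infty$. Put
\[
\delta_k=\sum_j\beta_jB^{2j}s_{k,j}=\int f''\sigma_k=k^p\int(f')^2\sigma_k\ge0 .
\]
Since $f$ is comparable to $\theta^{2D+2}$ and $f''=O(\theta^{2D})$, rescaling $\theta$ gives $\delta_k=O(k^{-pD/(D+1)})$. Hence $\sum_k\delta_k<\infty$.

Consider the linear recurrence
\begin{equation}\label{rec}
\sum_{j=0}^D\beta_js_{l-j,j}\,y_{l-j}=0 .
\end{equation}
We use Perron's theorem \cite[Section 8.2]{El}: if the coefficients of a monic linear recurrence converge, the last coefficient never vanishes, and the roots of the limiting characteristic polynomial have distinct moduli, then there is a basis of solutions whose successive ratios converge to the respective roots. It applies to \eqref{rec} for large $l$, with roots $B^{-2},\dots,B^{-2D}$. Since $B^{-2}$ is the dominant root, some real solution has $y_{k+1}/y_k\to B^{-2}$, and it eventually has constant sign. So there are $k_0\geq 1$ and positive numbers $(y_k)_{k\ge k_0}$ which satisfy \eqref{rec} for $l\ge k_0+D$ and have $y_{k+1}/y_k\to B^{-2}$. We are free to multiply them by a small positive constant.

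The levels will be the integers $k\ge k_0$, with weights $w_k=y_k/k^p$, and one more level $*$, with weight $w_*=1-\sum_kw_k$. Terms with a level index below $k_0$ are omitted from all sums.

\emph{Step 2: cost and constraints.} On level $*$, take $\theta\in(0,2\pi)$ and put $z=-\log(\theta/2\pi)$, which has law $e^{-z}dz$. Define $c=z\one_*$ and, for $l\ge k_0$,
\[
q_l=\sum_{j=0}^D\beta_j(l-j)^p\,e^{\mathrm iB^j\theta}\,\one_{l-j}+\lambda_l\,z^{\mathrm iB^l}\one_* ,
\]
where $\one_k$ is the indicator of level $k$. Let $Q$ be spanned by the real and imaginary parts of the $q_l$.

We set $\lambda_l=0$ for $l\ge k_0+D$ and choose the remaining $D$ complex numbers as follows. Let $\nu_\lambda$ be the probability measure on $(0,\infty)$ proportional to $\exp(\sum_l\operatorname{Re}(\lambda_lz^{\mathrm iB^l})-z)\,dz$. We require
\begin{equation}\label{balance}
\sum_j\beta_js_{l-j,j}\,y_{l-j}+w_*\lambda_l\int z^{\mathrm iB^l}d\nu_\lambda=0\qquad\text{for all }l\ge k_0 .
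\end{equation}
For $l\ge k_0+D$ this is \eqref{rec}. The map $\lambda\mapsto(\lambda_l\int z^{\mathrm iB^l}d\nu_\lambda)_l$ is smooth on $\mathbb C^D=\R^{2D}$. Its differential at $0$ multiplies $\lambda_l$ by $\Gamma(1+\mathrm iB^l)\ne0$. By the inverse function theorem, the other $D$ equations can be solved once the $y_k$ have been scaled down enough.

\emph{Step 3: the solutions.} Let $\tau=\log(1+\ep)$ and
\begin{equation}\label{explicit}
\ph(\ep)=a_\ep+\sum_{l\ge k_0}\operatorname{Re}\bigl(e^{\mathrm iB^l\tau}q_l\bigr),
\end{equation}
where $a_\ep$ depends only on the level and makes $e^{\ph(\ep)-\ep c}$ have mean $1$ on each level. On a given level the sum is finite.

Under the coupling $\ga(\ph(\ep),\ep)$, the variable $\theta$ has density $\sigma_k(\theta+B^k\tau)$ on level $k$, and $(1+\ep)z$ has law $\nu_\lambda$ on level $*$. Also $a_\ep=a_0+\tau\one_*$. The integral of $q_l$ is therefore $e^{-\mathrm iB^l\tau}$ times the left hand side of \eqref{balance}, so $\ga(\ph(\ep),\ep)\in\Pi^Q$.

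On level $k$, both $a_\ep$ and the partial sums in \eqref{explicit} are $O(k^p)$, while $w_k=O(B^{-k})$. On level $*$ they are bounded, locally uniformly in $\ep$. It follows that $\ga(\ph(0),0)$ has finite entropy, so $X_*=X$, and that $\ph(\ep)\in V$ by dominated convergence. Lemma \ref{duality} at $\ep=0$, where the cost plays no role, identifies $\ga_0$, and \eqref{standing} follows. The same lemma then gives $\ph(\ep)=\ph_\ep$ for all $\ep$. Since $p\alpha<1$, (i) holds, and (ii) is clear.

\emph{Step 4: a boundary term at infinity.} Put $v_k=B^{2k}y_k$ and $e_{k,j}=\beta_jB^{2j}s_{k,j}v_k$. Then $\sum_je_{k,j}=v_k\delta_k$, and \eqref{rec} says that $\sum_je_{l-j,j}=0$ for $l\ge k_0+D$. For large $N$ define the finite sum
\[
F_N=-\sum_{k\le N<k+j}e_{k,j}.
\]
These two identities give
\[
F_{N-1}-F_N=\sum_je_{N,j}-\sum_je_{N-j,j}=v_N\delta_N .
\]
Because $v_{k+1}/v_k\to1$,
\[
\frac{F_N}{v_N}\longrightarrow-\sum_jj\beta_jB^{2j}=\prod_{l=2}^D(1-B^{2-2l})>0 .
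\]
So for large $N$ we have $F_N>0$ and $1\le F_{N-1}/F_N\le1+O(\delta_N)$. As $\sum\delta_N<\infty$, the sequence $F_N$ decreases to a limit $F_\infty>0$, and $\sum_{k>N}v_k\delta_k=F_N-F_\infty$.

\emph{Step 5: failure of the ODE.} Suppose that $\dot\ph_\ep=P_{\ga_\ep}c$ for some $\ep$. Let $g_N\in L$ be the $\ep$-derivative of $a_\ep+\sum_{l\le N}\operatorname{Re}(e^{\mathrm iB^l\tau}q_l)$. Then $\dot\ph_\ep-g_N\in L_{\ga_\ep}$ must be orthogonal to $\xi=\dot\ph_\ep-c$.

For large $N$, the function $\dot\ph_\ep-g_N$ vanishes on level $*$. On level $k$, with $\theta'=\theta+B^k\tau$,
\[
\dot\ph_\ep-g_N=-\dot\tau\,k^p\sum_{j:\,k+j>N}\beta_jB^{k+j}\sin(B^j\theta'),\qquad
\xi=\dot\tau\,B^k\,\frac{\sigma_k'(\theta')}{\sigma_k(\theta')} .
\]
Integrating by parts on each level and summing over the levels gives
\[
\int(\dot\ph_\ep-g_N)\,\xi\,d\ga_\ep=\dot\tau^2\sum_k\sum_{j:\,k+j>N}e_{k,j}
=\dot\tau^2\Bigl(-F_N+\sum_{k>N}v_k\delta_k\Bigr)=-\frac{F_\infty}{(1+\ep)^2}\ne0 .
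\]
This contradiction proves (iii).
\end{proof}

\begin{remark}\label{rough}
The exponent $2$ in Lemma \ref{sobolev} is optimal, even in Theorem \ref{two} with $Q=\{0\}$. Take levels $k\ge1$ with $w_k$ proportional to $k^{-2}2^{-k}$, and a sequence $(\ep_k)$ dense in $(0,\infty)$. On level $k$, let $c=0$ for $\theta$ in an arc of measure $(1+e^{2^k\ep_k})^{-1}$, and $c=2^k$ otherwise. Then $c\in L^1(\bmu)$. By the uniqueness argument in Theorem \ref{two}, $\rho_\ep$ is $e^{-\ep c}$ normalized on each level. The arc has conditional mass $\pi_k=(1+e^{2^k(\ep_k-\ep)})^{-1}$, and $4\|\dot u_\ep\|^2=\sum_kw_k4^k\pi_k(1-\pi_k)$. This is at least a constant times $2^k/k^2$ when $|\ep-\ep_k|\le2^{-k}$. So for $s>2$ the function $\|\dot u_\ep\|^s$ is not integrable on any interval.
\end{remark}

\begin{remark}
For a general $Q$, the Slater condition alone gives neither dual attainment nor smoothness. On $\TT^2$ with uniform marginals, let $\theta=x^2-x^1$ and $c=1-\cos\theta$. Let $Q$ consist of the trigonometric polynomials orthogonal to $1$ and $\cos\theta$. The feasible densities are $1+a\cos\theta$ with $|a|\le1$. For $a=2t/(1+t^2)$ with $|t|\le1$, the derivative of the entropy in $a$ equals $t$. So the optimal $a$ is $4\ep/(4+\ep^2)$ for $\ep\le2$ and $1$ for $\ep\ge2$, which is not twice differentiable at $\ep=2$. For $\ep>2$ we have $\int\ph_\ep\cos\theta\,d\bmu=1-\ep/2\ne0$. Thus $\int\ph_\ep\,d\ga$ depends on $\ga\in\cF$, so $\ph_\ep\notin V$ and \eqref{dual} has no solution.
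\end{remark}

The example in Theorem \ref{sharp} uses infinitely many constraints. We do not know whether the exponential moment in Theorem \ref{data}(b) is necessary when $Q=\{0\}$ and $n\ge3$.

\appendix

\section{Estimates for conditional moment constraints}\label{appA}

\begin{proof}[Proof of Lemma \ref{linear}]
Expectations are taken under $\ga$. Its integrals and conditional integrals of non-negative functions are comparable to those of $\bmu$. Let $L^\circ\subset L$ be the space obtained by taking $p=0$.

Since $\E[\Delta_k|x^{<k}]=0$, the spaces $\{h_k\cdot\Delta_k\}$ are mutually orthogonal in $L^2(\ga)$. The projection onto the closure of their sum is
\[
P^\Delta f=\sum_kh_k[f]\cdot\Delta_k,\qquad h_k[f]=\E[\Delta_k\Delta_k^T|x^{<k}]^{-1}\,\E[f\Delta_k|x^{<k}].
\]
By \eqref{slater}, $f\mapsto h_k[f]$ is bounded for the $L^1$, $L^2$ and $L^\infty$ norms.

Define $A:\bigoplus_iL^2(\mu^i)\to L^2(\ga)$ by $A\psi=\sum_i\psi^i$, so that $(A^*f)_i=\E[f|x^i]$. Write
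\[
U=A^*(I-P^\Delta)A=I+S .
\]
For $j\ne i$ we have $|\E[\psi^j|x^i]|\le C\|\psi^j\|_1$. Moreover $h_k[\psi^j]=0$ if $j<k$, and $|h_k[\psi^j]|\le C\|\psi^j\|_1$ if $j\ge k$. So $S$ is bounded from $L^1$ to $L^\infty$, and in particular it is Hilbert--Schmidt on $L^2$.

The self-adjoint operator $U$ therefore has closed range and a finite dimensional kernel, which consists of bounded functions. If $U^+$ is its pseudo-inverse and $P^{\ker}$ is the projection onto its kernel, then $U^+=I-P^{\ker}-SU^+$. Hence $U^+$ is bounded for the $L^\infty$ norm, and by symmetry also for the $L^1$ norm. The projection onto the closure of $L^\circ$ is
\[
P^\circ f=A\psi+P^\Delta(f-A\psi),\qquad\psi=U^+A^*(I-P^\Delta)f .
\]
Its coefficients $\psi^i$ and $h_k[f-A\psi]$ depend boundedly on $f$ in both norms. This proves the lemma for $L^\circ$.

For $L$, discard components of $\mathbf q$ until the rest are linearly independent modulo $L^\circ$ and still span $L$ together with $L^\circ$. The components of $(I-P^\circ)\mathbf q$ are then linearly independent elements of $L$, and $P_\ga$ is $P^\circ$ plus the projection onto their span. This gives the first claim. If $\ph=\ph^\circ+p\cdot\mathbf q$ with $\ph^\circ\in L^\circ$, then $(I-P^\circ)\ph=p\cdot(I-P^\circ)\mathbf q$, so $|p|\le C\|\ph\|_1$. Writing $\ph^\circ=P^\circ\ph^\circ$ gives \eqref{rep}.
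\end{proof}

\begin{proof}[Proof of Lemma \ref{apriori}]
Let $\rho=e^{\ph-f}$ and $\ga=\rho\bmu$. Constants $C$ may depend on $R$. In both cases $\|f\|_1\le R$. We begin with three estimates common to (a) and (b).

First, $\ph\le f+\rho$, so $\|\ph_+\|_1\le R+1$. Also $\int\ph\,d\bar\ga=\int\ph\,d\ga=H(\ga|\bmu)+\int f\,d\ga\ge0$. By the bounds on $\bar\rho$, it follows that $\|\ph\|_1\le C$. We fix a representation \eqref{rep}.

Second, the marginal constraint and Jensen's inequality give
\[
1=\E_{\bar\ga}[\rho/\bar\rho\,|x^i]\ge K^{-1}\exp\E_{\bar\ga}[\ph-f|x^i].
\]
In $\E_{\bar\ga}[\ph|x^i]$, the terms $h_k\cdot\Delta_k$ with $k>i$ contribute zero. All other terms except $\psi^i$ contribute at most $C$ in absolute value, because their coefficients do not depend on $x^i$ and are bounded in $L^1$. Hence
\begin{equation}\label{upper}
\psi^i\le C+K\bar f_i .
\end{equation}

Third, for almost every $x^{<k}$ and all $h\in\R^{d_k}$,
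\begin{equation}\label{hbound}
|h|\le C\int|h\cdot\Delta_k|\,d\mu^k\le C'\int(h\cdot\Delta_k)_+\,d\mu^k .
\end{equation}
The first inequality follows from \eqref{slater} and the boundedness of $\Delta_k$. The second holds because $h\cdot\Delta_k$ has mean zero under the conditional law of $x^k$ given $x^{<k}$ for $\bar\ga$, and this law is comparable to $\mu^k$.

(a) Now $\psi^i\le C$ and $|p\cdot\mathbf q-f|\le C$. For $1\le k\le n$ let
\[
W_k=\sum_{j>k}(\psi^j+h_j\cdot\Delta_j),\qquad Z_k(x^{\le k})=\int e^{W_k}\,d\mu^{k+1}\cdots d\mu^n,
\]
with $Z_n=1$. We claim that $|\log Z_k|\le C$. Given $x^{\le k}$, the conditional law of $\ga$ has log-density $W_k-\log Z_k+O(1)$ with respect to $\bigotimes_{j>k}\mu^j$. Its entropy is non-negative, so
\[
\log Z_k\le C+\E_\ga[W_k|x^{\le k}]=C+\sum_{j>k}\E_\ga[\psi^j|x^{\le k}]\le C' .
\]
In the other direction, Jensen's inequality gives
\[
\log Z_k\ge-C+\E_{\bar\ga}[W_k|x^{\le k}]\ge-C-K^2\sum_j\|\psi^j\|_1 .
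\]
This proves the claim.

Since $Z_{k-1}=\int e^{\psi^k+h_k\cdot\Delta_k}Z_k\,d\mu^k$, we obtain
\[
\int(h_k\cdot\Delta_k)_+\,d\mu^k\le\int e^{\psi^k+h_k\cdot\Delta_k}\,d\mu^k+\|\psi^k\|_1\le C .
\]
By \eqref{hbound}, $|h_k|\le C$. Consequently $\rho\le Ce^{\psi^i}$ for each $i$. Integrating out the other variables gives $\psi^i\ge-C$. So all terms of $\ph$ are bounded by $C$.

(b) By \eqref{upper}, $\|\psi^i_+\|_{\exp,\mu^i}\le C$. The conditional entropy of $\ga$ given $x^1$ is non-negative, so
\[
0\le\E_\ga[\log\rho\,|x^1]\le\psi^1+\sum_{j\ge2}\E_\ga[\psi^j_+|x^1]+C .
\]
Conditional expectation does not increase $\|\cdot\|_{\exp,\ga}$. Hence $\|\psi^1\|_{\exp,\mu^1}\le C$.

Next, $(h_2\cdot\Delta_2)_+\le\rho+f+\sum_j|\psi^j|+C$. Integrating in $x^2,\dots,x^n$ and using \eqref{hbound} gives $|h_2|\le C(1+\bar f_1+|\psi^1|)$. So $\|h_2\|_{\exp,\mu^1}\le C$.

Finally, as $f\ge0$,
\[
\psi^i_-\le(\log\rho)_-+\sum_{j\ne i}\psi^j_++C|h_2|+C .
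\]
By \eqref{logminus}, $\|\psi^i_-\|_{\exp,\mu^i}=\|\psi^i_-\|_{\exp,\ga}\le C$. Thus $|\ph|$ is dominated by a sum of functions of one variable with bounded exponential norms, and $\|\ph\|_{\exp}\le C$.
\end{proof}

\section{A flat trigonometric polynomial}\label{appB}

\begin{proof}[Proof of Lemma \ref{poly}]
The coefficients $\beta_l$ are those of Richardson extrapolation. They have sign $(-1)^l$, and
\[
B^{-l(l+1)}\le|\beta_l|\le2^DB^{-l(l+1)},\qquad\sum_l\beta_lB^{2lj}=0\quad(1\le j\le D).
\]
Let $R_0(x)=1-\cos x$, and define $R_j$ by $R_j''=R_{j-1}$ and $R_j(0)=R_j'(0)=0$. There are constants $\kappa,C>0$ depending only on $D$ such that, for $j\le D$,
\[
\kappa\,x^{2j}\min(1,x^2)\le R_j(x)\le C\,x^{2j}\min(1,x^2).
\]
These bounds hold for all $x\ge0$, except that the lower bound for $j=0$ holds only on $[0,\pi]$.

The difference $(-1)^jR_j-R_0$ is a linear combination of $x^2,\dots,x^{2j}$. Therefore
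\[
f(\theta)=(-1)^j\sum_{l=0}^D\beta_lR_j(B^l\theta)\qquad\text{for each }0\le j\le D .
\]
Let $\theta\in(0,\pi]$ and $x=B^j\theta$. The term $l=j$ is positive. For $t\geq1$, the term $l=j+t$ is at most $CB^{-j(j+1)-t(t+1)}x^{2j}$ in absolute value, and the term $l=j-t$ is at most $CB^{-j(j+1)-t(t+1)}x^{2j+2}$. With $C$ still depending only on $D$, we get
\begin{equation}\label{flower}
B^{j(j+1)}f(\theta)\ge x^{2j}\Bigl(\kappa\min(1,x^2)-CB^{-2}\bigl(\one_{\{j<D\}}+x^2\bigr)\Bigr).
\end{equation}

Take $B\ge10$. If there is a $j\le D$ with $B^j\theta\ge B^{-1/2}$, choose the smallest one. Then $B^{-1/2}\le x\le B^{1/2}$, and the bracket in \eqref{flower} is positive once $B$ is large in terms of $D$. Otherwise choose $j=D$. Then $x<1$, and the bracket is at least $\kappa x^2/2$ for large $B$. Thus $f>0$ on $(0,\pi]$, and $f(\theta)/\theta^{2D+2}$ is bounded below near $0$. The upper bound follows from the formula for $f$ with $j=D$. As $f$ is even and continuous, the lemma follows.
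\end{proof}

\begin{thebibliography}{99}

\bibitem{BG} Z. Brannan and A. Gerolin. Entropy optimal transport with integrable costs: duality and convergence of the Sinkhorn algorithm. arXiv:2612.50181.

\bibitem{CNOP} A. Cances, L. Nenna, D. Omarov and B. Pass. Ordinary differential equations for regularized variational problems involving semi-discrete optimal transport. arXiv:2604.03780.

\bibitem{CL} G. Carlier and M. Laborde. A differential approach to the multi-marginal Schr\"odinger system. \emph{SIAM J. Math. Anal.} 52 (2020), 709--717.

\bibitem{CMS} G. Carlier, H. Malamut and M. Sylvestre. Weak optimal transport with moment constraints: constraint qualification, dual attainment and entropic regularization. arXiv:2511.16211.

\bibitem{CPT} G. Carlier, P. Pegon and L. Tamanini. Convergence rate of general entropic optimal transport costs. arXiv:2206.03347.

\bibitem{CCRW} F. Chen, G. Conforti, Z. Ren and X. Wang. Convergence of Sinkhorn's algorithm for entropic martingale optimal transport problem. Preprint, 2024.

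\bibitem{CSM} R. Cominetti and J. San Mart\'{\i}n. Asymptotic analysis of the exponential penalty trajectory in linear programming. \emph{Math. Programming} 67 (1994), 169--187.

\bibitem{Cs} I. Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.} 3 (1975), 146--158.

\bibitem{Del} A. Delalande. Nearly tight convergence bounds for semi-discrete entropic optimal transport. In \emph{AISTATS}, 2022.

\bibitem{DLP} D. Duan, H. Lyu and W. Powell. Poisson contingency tables, Gibbs permutations, and entropic optimal transport. arXiv:2610.14616.

\bibitem{El} S. Elaydi. \emph{An Introduction to Difference Equations}, third edition. Springer, 2005.

\bibitem{HY} M. Hata and M. Yamaguti. The Takagi function and its generalization. \emph{Japan J. Appl. Math.} 1 (1984), 183--199.

\bibitem{HNP} J. Z.-G. Hiew, L. Nenna and B. Pass. An ordinary differential equation for entropic optimal transport and its linearly constrained variants. arXiv:2403.20238.

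\bibitem{KRW} A. Kazeykina, Z. Ren and H. Wang. Exponential convergence of Sinkhorn algorithm for entropy martingale optimal transport. arXiv:2609.18850.

\bibitem{MCM} J. M\"uller, S. \c{C}ayc{\i} and G. Mont\'ufar. Fisher--Rao gradient flows of linear programs and state-action natural policy gradients. arXiv:2403.19448.

\bibitem{NOP} L. Nenna, D. Omarov and B. Pass. Characterizing and computing solutions to regularized semi-discrete optimal transport via an ordinary differential equation. arXiv:2504.03030.

\bibitem{NP} L. Nenna and B. Pass. An ODE characterisation of multi-marginal optimal transport with pairwise cost functions. Preprint, cvgmt paper 5846.

\bibitem{Ng} H.-M. Nguyen. Some new characterizations of Sobolev spaces. \emph{J. Funct. Anal.} 237 (2006), 689--720.

\bibitem{RT} L. R\"uschendorf and W. Thomsen. Note on the Schr\"odinger equation and $I$-projections. \emph{Statist. Probab. Lett.} 17 (1993), 369--375.

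\bibitem{ST} W. Schachermayer and J. Teichmann. Characterization of optimal transport plans for the Monge--Kantorovich problem. \emph{Proc. Amer. Math. Soc.} 137 (2009), 519--529.

\end{thebibliography}

\end{document}
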